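# SLUTSKY SYMMETRY AND RANDOM CHOICE UNDER SEVERAL LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $x(A)\in\mathbb R^n$ that satisfies $m$ linear constraints has one Slutsky matrix for each constraint. If it solves a maximization problem, these matrices are symmetric and proportional. We ask what symmetry alone implies. Let $m\ge3$, and assume a nondegeneracy condition on the matrices at one point, which is generic when $n-m\ge5$. We prove that the $m$ budget forms then have a common integrating factor near that point. If $x$ is also real analytic, it is locally the mean of one fixed probability density conditioned on the constraints: it is the mean demand of a consumer who chooses at random. Explicit examples show that both conclusions fail for $m=2$, $n\ge4$, and for $m=3$, $n\in\{5,6\}$.

**Mathematics Subject Classification.** 49N45, 91B42, 44A12.

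**Keywords and phrases.** Inverse problem, multiple constraints, Slutsky relations, random choice, Radon transform.

## 1. Introduction

We study functions $x(A)\in\mathbb R^n$ that satisfy $Ax(A)=C(A)$, where $A$ is an $m\times n$ matrix with rows $a^1,\dots,a^m$ and $m<n$. The usual source of such functions is the problem

$$(\mathcal P)\qquad \max_x f(x)\quad\text{subject to}\quad Ax=C(A),$$

which describes, for instance, a consumer who pays in $m$ currencies. Aloqeili [2, 3] attaches a Slutsky matrix $S_i$ to each constraint. He proves that, for a solution of $(\mathcal P)$, these matrices are symmetric and proportional ([3], Thm. 3.1). He also observes that the symmetry of $S_i$ integrates the $i$th constraint when the others are frozen, but does not yield a common value function ([3], Sect. 8).

This suggests a question. *If every Slutsky matrix is symmetric, but the matrices are not proportional, what kind of behaviour generates $x$?*

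One candidate is the consumer of Becker [5], who picks a point of the budget set at random. Fix a density $\rho$ on $\mathbb R^n$ and let $x(A)$ be its mean on $\{x: Ax=C(A)\}$. Then every $S_i$ is symmetric. Our main result is a converse, which we divide into two problems.

- **Mathematical integration.** Given $x$ with symmetric Slutsky matrices, find functions $\lambda>0$ and $V_1,\dots,V_m$ such that
$$D_{a^i}V_i=\lambda\,(D_{a^i}C^i-x),\qquad i=1,\dots,m. \tag{1.1}$$
Maximization gives one value function and $m$ multipliers. Here we ask for one multiplier and $m$ value functions.
- **Economic integration.** Find a nonnegative density, independent of $A$, whose mean on the budget set is $x(A)$.

We solve the first problem locally when $m\ge3$ and the Slutsky matrices at one point satisfy an algebraic nondegeneracy condition (Theorem 4.4). This condition is generic if $n-m\ge5$. We solve the second problem when, in addition, $x$ is real analytic (Theorem 5.2), and analyticity cannot simply be omitted. Both conclusions fail for $m=2$, $n\ge4$, and for $m=3$, $n\in\{5,6\}$ (Theorem 6.1). The third constraint matters because it brings in a second-order identity (Theorem 3.2), which follows from symmetry and is empty when $m\le2$.

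For one constraint, the symmetry of mean demand is essentially Dupin's theorem on floating bodies [8]. Garnier-Brun, Bouchaud and Benzaquen [9] express the Slutsky matrix through the covariance of the choice, and our Theorem 3.1 is their formula for several constraints. The linear system (2.6) below is a first-order form of John's equations [11], which describe the range of the Radon transform over planes of codimension at least two [10]. Those range theorems start from the mass of each plane. Here only the mean is given, the equations are nonlinear, and the existence of a mass is what must be proved. Our nondegeneracy condition is the infinitesimal rigidity of the Gauss equations, familiar from isometric embeddings [1, 6, 7, 12].

Section 2 sets up the model. Sections 3 and 4 treat mathematical integration, and Section 5 treats economic integration. The counterexamples are in Section 6, followed by applications and open cases. The longer proofs are in the appendix.

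## 2. Setting up the model

Put $d=n-m$. All statements are local near a matrix $\bar A$ of rank $m$, and $\bar x=x(\bar A)$.

**Assumption 2.1.** The function $x(A)$ is of class $C^\infty$, and $C(A)=Ax(A)$ satisfies, for each $i$:

(a) $C^i$ depends on $a^i$ only;

(b) $\eta_i^{-1}:=(a^i)^TD_{a^i}C^i-C^i\neq0$.

The Slutsky matrices of [3] are

$$S_i=D_{a^i}x-\eta_i\,(D_{a^i}x)\,a^i\,(D_{a^i}C^i-x)^T .$$

We call $x$ a *symmetric demand* if all of them are symmetric near $\bar A$. It is convenient to let the incomes vary freely.

**Lemma 2.2.** *There is a unique function $x(A,c)$ near $(\bar A,C(\bar A))$ that is homogeneous of degree zero in each $(a^i,c^i)$ and satisfies $x(A)=x(A,C(A))$. It is analytic if $x(A)$ is. Moreover, $Ax(A,c)=c$ and*

$$S_i=D_{a^i}x(A,c)+\frac{\partial x}{\partial c^i}\,x^T,\qquad (a^k)^TS_i=0\quad\text{for all }i,k. \tag{2.1}$$

*The function $x(A,c)$ depends only on the set $L=\{x:Ax=c\}$ if and only if $S_ia^k=0$ for all $i,k$. This holds for every symmetric demand.*

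*Proof.* See Appendix. □

Suppose that $x$ depends only on $L$. Choose affine coordinates $(y,z)\in\mathbb R^d\times\mathbb R^m$ in which $\bar x=0$ and the budget set at $\bar A$ is $\{z=0\}$. Nearby budget sets have the *normal form*

$$Py+z=c,$$

where $P$ has rows $p_1,\dots,p_m\in\mathbb R^d$. Let $u(P,c)\in\mathbb R^d$ be the $y$-component of the demand, and put

$$\partial_i=\frac{\partial}{\partial c^i},\qquad D_{ij}=\frac{\partial}{\partial p_{ij}}+u_j\,\partial_i .$$

By Lemma 2.2, $S_i$ is determined by its upper left $d\times d$ block, and it is symmetric exactly when this block is. In normal form, $S_i$ will denote the block:

$$S_i^{jl}=D_{il}u_j,\qquad 1\le j,l\le d. \tag{2.2}$$

A linear change of $y$ acts on the $S_i$ by a common congruence. A linear change of $z$ replaces them by invertible linear combinations, and all such combinations occur. For a symmetric demand,

$$[D_{ij},D_{kl}]=S_i^{jl}\,\partial_k-S_k^{jl}\,\partial_i . \tag{2.3}$$

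Conversely, any smooth $u(P,c)$ defines a function satisfying Assumption 2.1. Indeed, place $\bar x$ so that $\bar A\bar x$ has nonzero entries, and take $C$ constant.

**Definition 2.3.** A *density* is a nonnegative function $\rho\in C_c^\infty(\mathbb R^n)$ of integral one. We call $x$ a *mean demand* if there is a density such that, for every budget set $L$ near the given one,

$$\int_L\rho>0\qquad\text{and}\qquad x=\int_Lx'\rho(x')\,dx'\Big/\int_L\rho(x')\,dx' .$$

A *common integrating factor* is a smooth function $M(A,c)>0$ such that, for each $i$, the form

$$M\,\big(dc^i-x^Tda^i\big) \tag{2.4}$$

is closed in the variables $(a^i,c^i)$, the other variables being fixed.

Substituting $c=C(A)$ in (2.4) gives (1.1), with $\lambda(A)=M(A,C(A))$. In normal form, the relevant equations are

$$D_{ij}\log M=-\partial_iu_j,\qquad 1\le j\le d, \tag{2.5}$$

and, for $N_0=M$ and $N_j=Mu_j$, the linear system

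$$\frac{\partial N_0}{\partial p_{ij}}+\partial_iN_j=0,\qquad \frac{\partial N_l}{\partial p_{ij}}=\frac{\partial N_j}{\partial p_{il}},\qquad 1\le j,l\le d. \tag{2.6}$$

**Lemma 2.4.** (a) *For a fixed $i$, system (2.6) holds if and only if (2.5) holds and $S_i$ is symmetric.*

(b) *If $x$ has a common integrating factor, then $x$ is a symmetric demand.*

(c) *For a symmetric demand, restriction to the normal form is a bijection between the common integrating factors and the positive functions that satisfy (2.5) for all $i$.*

*Proof.* See Appendix. □

## 3. Mathematical integration: necessary conditions

We begin with the restrictions that random choice imposes.

**Theorem 3.1.** *Let $x$ be the mean demand of $\rho$. In normal form, put $M=\int\rho(y,c-Py)\,dy$, and let $\Sigma(P,c)$ be the covariance matrix of $y$ on the budget set. Then $x$ is symmetric, $M$ is a common integrating factor, and*

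$$S_i=-\frac1M\,\partial_i(M\Sigma).$$

*Proof.* Let $N_j$ and $N_{jl}$ be the integrals of $y_j\rho(y,c-Py)$ and $y_jy_l\rho(y,c-Py)$. Under the integral sign, $\partial/\partial p_{ij}$ acts as $-y_j\partial_i$. This gives (2.6), and Lemma 2.4 applies. Furthermore,

$$MS_i^{jl}=\frac{\partial N_j}{\partial p_{il}}+\partial_i(Mu_ju_l)=-\partial_i\big(N_{jl}-Mu_ju_l\big).\qquad\square$$

The next result concerns every symmetric demand. For symmetric $d\times d$ matrices $T$ and $G$, viewed as bilinear forms, define the polynomial

$$(T\circ G)(\xi,\zeta)=T(\xi,\xi)G(\zeta,\zeta)+T(\zeta,\zeta)G(\xi,\xi)-2\,T(\xi,\zeta)G(\xi,\zeta).$$

This is the sectional curvature of the Kulkarni–Nomizu product, up to normalization. Note that $T\circ G=G\circ T$.

**Theorem 3.2.** *Let $x$ be a symmetric demand, and put $F_{ik}=\partial_iS_k-\partial_kS_i$. Then, for all $i,k,r$,*

$$S_i\circ F_{kr}+S_k\circ F_{ri}+S_r\circ F_{ik}=0. \tag{3.1}$$

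*Proof.* See Appendix. □

Identity (3.1) is trivial unless $i,k,r$ are distinct. It resembles the Frobenius condition $S\wedge dS=0$ for the matrix-valued form $S=\sum_iS_i\,dc^i$. For a mean demand it holds because $MS$ is exact in the incomes. We now show that, in general, this is the only way in which it can hold.

## 4. Mathematical integration: necessary and sufficient conditions

**Definition 4.1.** A triple $T_1,T_2,T_3$ of linearly independent symmetric $d\times d$ matrices, $d\geq2$, is *nondegenerate* if the only symmetric solutions of

$$T_1\circ G_1+T_2\circ G_2+T_3\circ G_3=0 \tag{4.1}$$

are the trivial ones, $G_i=\sum_kt_{ik}T_k$ with $(t_{ik})$ skew-symmetric.

This property depends only on the span of the triple and is invariant under congruence. For an independent triple, it says that the linear system (4.1) has the largest possible rank. Hence the nondegenerate triples form a Zariski open set.

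**Proposition 4.2.** (a) *In a nondegenerate triple, every nontrivial linear combination has rank at least $3$.*

(b) *Nondegenerate triples exist if and only if $d\ge5$. In that case they form an open dense set.*

(c) *If every nontrivial real linear combination of $T_1,T_2,T_3$ has rank at least $7$, the triple is nondegenerate.*

*Proof.* See Appendix. □

**Assumption 4.3.** We have $m\ge3$. The matrices $S_1,\dots,S_m$ at $\bar A$ are symmetric, and their span contains a nondegenerate triple. Here they are regarded as forms on the $d$-dimensional quotient of $\mathbb R^n$ by the row space of $\bar A$.

Every $m$-tuple $T_1,\dots,T_m$ of symmetric matrices is the tuple of Slutsky matrices of a symmetric demand, namely $u=\sum_iT_ip_i$. For $m\ge3$ and $d\ge5$, Assumption 4.3 holds for an open dense set of tuples. In particular, it is compatible with negative definiteness of all the $T_i$.

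**Theorem 4.4.** *Under Assumptions 2.1 and 4.3, the function $x$ has a common integrating factor near $\bar A$ if and only if it is a symmetric demand. The factor is unique up to a positive constant, and it is analytic if $x$ is.*

*Proof.* See Appendix. □

The proof gives the factor explicitly. It shows that $F_{ik}=\tau_iS_k-\tau_kS_i$ for unique functions $\tau_1,\dots,\tau_m$. Then $M$ is obtained by quadrature from (2.5) and $\partial_i\log M=-\tau_i$.

## 5. Economic integration

It remains to pass from the integrating factor to a nonnegative density. This step requires neither $m\ge3$ nor nondegeneracy.

**Theorem 5.1.** *Let $x$ satisfy Assumption 2.1 and have a common integrating factor $M$.*

(a) *If $x$ and $M$ are analytic, then $x$ is a mean demand. The density can be supported in any given neighbourhood of $\bar x$.*

(b) *In general, for each integer $q\geq 0$, some mean demand agrees with $x$ to order $q$ at $\bar A$.*

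*Proof.* See Appendix. □

Theorems 3.1, 4.4 and 5.1 together answer the question of the introduction.

**Theorem 5.2.** *Let $x$ be real analytic and satisfy Assumptions 2.1 and 4.3. Near $\bar A$, the following conditions are equivalent:*

(a) *the matrices $S_1,\dots,S_m$ are symmetric;*

(b) *$x$ has a common integrating factor;*

(c) *$x$ is the mean of a fixed density conditioned on $Ax=C(A)$.*

*If $x$ is only $C^\infty$, then (a) and (b) are still equivalent, and they imply that $x$ agrees with a mean demand to any prescribed finite order at $\bar A$.*

**Remark 5.3.** Analyticity cannot be dropped from the implication (a) $\Rightarrow$ (c). Take
$$u=\sum_iT_ip_i+\nabla h(p_1),$$
where the $T_i$ satisfy Assumption 4.3, and $h$ is flat at $0$ but not identically zero near $0$. This demand is symmetric, with $M=1$. Suppose that it is the mean demand of $\rho$. By uniqueness, the mass of the budget sets is a constant $M_0$. For $|\nu|=q$ we then have

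$$M_0\,\partial_{p_1}^\nu u_j=(-\partial_1)^q\int y^\nu y_j\,\rho(y,c-Py)\,dy .$$

The left side does not depend on $c^1$. Integrate in $c^1$ against the convolution of $q$ bump functions of mass one and width $\varepsilon/q$. The $q$th derivative of this convolution has $L^1$ norm at most $(Kq)^q$ for a constant $K$. Since $\rho$ has compact support, we obtain $|\partial_{p_1}^\nu u_j|\le K_1^{q+1}q^q$ near the origin. Thus $u$ is analytic in $p_1$, a contradiction.

## 6. Particular cases: $m=2$ and $m=3$

We now construct symmetric demands that come neither from maximization nor from random choice. The device is to twist one of the systems (2.6) by an exponential factor, as in the Atiyah–Ward ansatz of gauge theory [4].

**Theorem 6.1.** *Let $d\ge2$, and let $T_1,\dots,T_m$ be symmetric $d\times d$ matrices. Suppose that their span either*

(i) *has dimension $2$, or*

(ii) *has dimension $3$ and contains a nonzero matrix of the form $\xi\zeta^T+\zeta\xi^T$.*

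*Then there is an analytic symmetric demand with $S_i=T_i$ at $\bar A$ that has no common integrating factor. It is neither a mean demand nor a solution of a problem $(\mathcal P)$ under the hypotheses of [3]. When $d\le3$, every span of dimension $3$ satisfies (ii).*

*Proof.* After a linear change of $z$, we may assume that $T_i=0$ for $i>2$ in case (i). In this case, choose a symmetric matrix $K$ outside the span of $T_1,T_2$.

In case (ii), we may assume that $T_i=0$ for $i>3$ and that $T_3=\frac12(\xi\zeta^T+\zeta\xi^T)$. If the span contains a matrix of rank one, we arrange that $\zeta=\xi$. Then $K=\xi\xi^T$ is again outside the span of $T_1,T_2$.

Put $\phi=p_1^TKp_2$, $q_\pm=p_1\pm p_2$, $H_\pm=T_1\pm T_2$, and

$$W_\pm=\exp\Big(c^1\pm c^2\pm\tfrac12p_1^TKp_1-\tfrac12q_\pm^TH_\pm q_\pm\Big),\qquad U_\pm=W_\pm\,(H_\pm q_\pm\mp Kp_1).$$

Then

$$\nabla_{p_1}W_\pm=-U_\pm,\qquad \nabla_{p_2}(e^\phi W_\pm)=\mp e^\phi U_\pm .$$

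Consequently, the pair $(W_\pm,U_\pm)$ solves (2.6) for $i\ne2$, and $e^\phi(W_\pm,U_\pm)$ solves (2.6) for $i=2$.

Set $U_0=0$ in case (i). In case (ii), set

$$U_0=\big[\zeta\cdot p_3+(\zeta\cdot p_2)(\xi\cdot p_1)(\xi\cdot p_3)\big]\,\xi+(\xi\cdot p_3)\,\zeta .$$

This field does not depend on $c$, and it is curl-free in $p_i$ for $i\neq2$. The curl of $e^\phi U_0$ in $p_2$ is

$$e^\phi(\xi\cdot p_1)(\xi\cdot p_3)\,(\xi\wedge\zeta+\zeta\wedge\xi)=0 .$$

So the pair $(0,U_0)$ has the same two properties as $(W_\pm,U_\pm)$. Define

$$N_0=W_++W_-,\qquad u=\frac{U_++U_-+U_0}{N_0}.$$

By Lemma 2.4(a), every $S_i$ is symmetric. At the origin, $u=0$ and $S_i=D_{p_i}u=T_i$.

Suppose that $M$ is a common integrating factor, and put $h=\log(M/N_0)$. Equation (2.5) holds for $N_0$ when $i=1$, and for $e^\phi N_0$ when $i=2$. Hence

$$D_{1j}h=0,\qquad D_{2l}h=(Kp_1)_l .$$

Applying (2.3) to $h$ gives $K=(\partial_2h)S_1-(\partial_1h)S_2$. At the origin, this contradicts the choice of $K$. By Theorem 3.1, $u$ is not a mean demand. It does not solve $(\mathcal P)$ because $S_1$ and $S_2$ are not proportional.

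Finally, consider a span of dimension $3$. If $d=2$, it contains every symmetric matrix. If $d=3$, the middle eigenvalue is an odd continuous function on its unit sphere, so it vanishes somewhere. The corresponding matrix has the form $vv^T-ww^T$, which is $\frac12(\xi\zeta^T+\zeta\xi^T)$ with $\xi=v+w$ and $\zeta=v-w$. □

Case (ii) also shows that, whatever the value of $d\ge2$, nondegeneracy cannot be replaced by linear independence.

## 7. Applications

### 7.1. One budget constraint

**Corollary 7.1.** *Let $m=1$, and let $x$ be analytic and satisfy Assumption 2.1. Then $x$ is locally a mean demand if and only if its Slutsky matrix is symmetric.*

*Proof.* Necessity is Theorem 3.1. For sufficiency, let $\theta=dc-u\cdot dp$. Modulo $\theta$, we have $d\theta=\sum S^{jl}dp_j\wedge dp_l=0$. The Frobenius theorem gives a positive analytic integrating factor, and Theorem 5.1 applies. □

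With one budget, therefore, every analytic demand of a utility maximizer is locally also the mean demand of a random consumer.

### 7.2. Point rationing

Under point rationing, $a^i$ is the vector of prices in currency $i$ and $c^i$ is the income in that currency. Suppose that the observed demand is analytic and passes the Slutsky symmetry test in each currency. What this reveals depends on the span of $S_1,\dots,S_m$.

- Maximization requires the span to have dimension at most one [3].
- If the span has dimension two, it is possible that neither maximization nor random choice explains the data (Theorem 6.1).
- If the span contains a nondegenerate triple, maximization is rejected, and random choice from a fixed density explains the data exactly on a neighbourhood (Theorem 5.2).

In the last case, symmetry also implies the restriction

$$\partial_iS_k-\partial_kS_i\in\operatorname{span}\{S_i,S_k\}$$

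for every pair of currencies. This restriction mentions only two currencies, yet it can fail when only two exist.

## 8. Concluding remarks

For three constraints and generic Slutsky matrices, symmetry characterizes random choice among analytic demands when $n-m\ge5$. It does not when $n-m$ is $2$ or $3$. We have not settled the case $n-m=4$, where (4.1) always has nontrivial solutions and (3.1) would have to be differentiated further. For $m\ge4$ and $n-m\le4$, the generic case also remains open.

All our results are local. A global version would need conditions on the behaviour of the integrating factor at infinity.

## Appendix A. Proofs of main results

### A.1. Proofs of Lemmas 2.2 and 2.4

*Proof of Lemma 2.2.* By Assumption 2.1(b) and the implicit function theorem, the equation $C^i(t_ia^i)=t_ic^i$ has a unique solution $t_i$ near $1$. Homogeneity forces the definition
$$x(A,c)=x(t_1a^1,\dots,t_ma^m),$$
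and this function satisfies $Ax=c$.

Let $\tilde S_i=D_{a^i}x(A,c)+(\partial_ix)x^T$. Homogeneity gives $\tilde S_ia^i=0$. The chain rule gives

$$D_{a^i}x(A)=\tilde S_i+(\partial_ix)(D_{a^i}C^i-x)^T .$$

Multiplying by $a^i$, we find $\partial_ix=\eta_i(D_{a^i}x(A))a^i$. Hence $\tilde S_i=S_i$ at $c=C(A)$. Rescaling the constraints multiplies $\tilde S_i$ by a scalar, so symmetry extends to all nearby $(A,c)$.

Differentiating $(a^k)^Tx=c^k$ gives $(a^k)^TS_i=0$. Finally,

$$S_ia^k=(D_{a^i}x)a^k+c^k\partial_ix$$

is the derivative of $x$ when a multiple of the $k$th constraint is added to the $i$th. These operations generate, locally, all pairs $(A,c)$ that define the same set $L$. □

*Proof of Lemma 2.4.* Put $E_{ij}=\partial M/\partial a^i_j+\partial_i(Mx^j)$. The product rule gives

$$\frac{\partial(Mx^j)}{\partial a^i_l}+\partial_i(Mx^jx^l)=MS_i^{jl}+x^jE_{il}. \tag{A.1}$$

The form (2.4) is closed if and only if all $E_{ij}$ vanish and $\partial(Mx^j)/\partial a^i_l$ is symmetric in $j,l$. By (A.1), this means that all $E_{ij}$ vanish and $S_i$ is symmetric. This proves (b). The same identity, for $A=(P,I)$ and $j,l\le d$, proves (a).

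For (c), note that

$$\sum_ja^k_jE_{ij}=\sum_ja^k_j\frac{\partial M}{\partial a^i_j}+c^k\partial_iM+\delta_i^kM .$$

These expressions vanish exactly when $M(gA,gc)=|\det g|^{-1}M(A,c)$ for row operations $g$. So a common integrating factor is determined by its restriction to the normal form.

Conversely, extend a solution of (2.5) by this rule. At $A=(P,I)$, the equations $E_{ij}=0$ hold for $j\le d$ by (2.5), and then for $j>d$ by the last display. A row operation replaces the $E_{ij}$ by linear combinations of themselves, so they vanish everywhere. □

### A.2. Proof of Theorem 3.2

Fix $\xi,\zeta\in\mathbb R^d$ and put $v=\xi\cdot u$, $w=\zeta\cdot u$. Consider exterior forms in $dc^1,\dots,dc^m$ whose coefficients depend on $(P,c)$. On these forms, define the antiderivations

$$\delta=\sum_idc^i\wedge\partial_i,\qquad X=\sum_{i,j}\xi_j\,dc^i\wedge D_{ij},\qquad Y=\sum_{i,j}\zeta_j\,dc^i\wedge D_{ij},$$

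where the vector fields act on the coefficients. Define

$$\alpha=Xv=\sum_iS_i(\xi,\xi)\,dc^i,\qquad \gamma=Yw=\sum_iS_i(\zeta,\zeta)\,dc^i,$$

$$\beta=Xw=Yv=\sum_iS_i(\xi,\zeta)\,dc^i .$$

The equality $Xw=Yv$ is the symmetry assumption.

We have $X=X_0+v\delta$ and $Y=Y_0+w\delta$, where $X_0,Y_0,\delta$ have constant coefficients, anticommute and square to zero. It follows that

$$X^2=\alpha\wedge\delta,\qquad Y^2=\gamma\wedge\delta,\qquad XY+YX=2\beta\wedge\delta,\qquad X\delta+\delta X=\delta v\wedge\delta .$$

Applying these relations to $v$ and $w$ gives

$$X\beta=\alpha\wedge\delta w,\qquad X\delta v=-\delta\alpha,\qquad X\delta w=-\delta\beta+\delta v\wedge\delta w .$$

Since $YXw=Y^2v$, they also give

$$X\gamma=XYw=2\beta\wedge\delta w-\gamma\wedge\delta v. \tag{A.2}$$

Now apply $X$ to (A.2). The left side becomes $\alpha\wedge\delta\gamma$. On the right side,

$$X(\beta\wedge\delta w)=\beta\wedge\delta\beta-\beta\wedge\delta v\wedge\delta w,$$

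$$X(\gamma\wedge\delta v)=2\beta\wedge\delta w\wedge\delta v+\gamma\wedge\delta\alpha .$$

The terms containing $\delta v\wedge\delta w$ cancel, and we obtain

$$\alpha\wedge\delta\gamma+\gamma\wedge\delta\alpha-2\beta\wedge\delta\beta=0 .$$

The coefficient of $dc^i\wedge dc^k\wedge dc^r$ is (3.1), evaluated at $(\xi,\zeta)$. □

### A.3. Proof of Proposition 4.2

**Part (a).** Suppose that some nontrivial combination has rank at most $2$. We may take it to be $T_1$. Choose a plane containing its range. The symmetric matrices $G$ with range in this plane form a space of dimension $3$, while the products $T_1\circ G$ are all multiples of one polynomial. So $T_1\circ G=0$ for some $G\ne0$.

If the solution $(G,0,0)$ of (4.1) were trivial, the last two rows of the skew-symmetric matrix $(t_{ik})$ would vanish. This would give $t=0$ and $G=0$, a contradiction.

**Part (b).** The products $T\circ G$ lie in the space of sectional curvatures of algebraic curvature tensors, which has dimension $d^2(d^2-1)/12$. Nondegeneracy requires this to be at least $3d(d+1)/2-3$, which fails for $d=2,3,4$. For $d\ge5$, it suffices by Zariski openness to find one nondegenerate triple.

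Let $d=5$. Write $[ab]=\frac12(e_ae_b^T+e_be_a^T)$ and $\Delta_{ab}=\xi_a\zeta_b-\xi_b\zeta_a$. Then

$$[ab]\circ[ce]=\tfrac12(\Delta_{ac}\Delta_{be}+\Delta_{ae}\Delta_{bc}).$$

Products with different multisets of indices have different multidegrees, so (4.1) splits according to these multisets. Within one multiset, the rules are as follows.

- A product vanishes if an index occurs at least three times.
- If $b,c\neq a$, then $[aa]\circ[bc]=-2\,[ab]\circ[ac]\ne0$.
- For four distinct indices, the only relation among the three products is that their sum is zero.

Take

$$T_1=[14]+[23],\qquad T_2=[15]+[24]+[33],\qquad T_3=[25]+[34].$$

Let $G_1,G_2,G_3$ solve (4.1), with coefficients $f_{ab},g_{ab},h_{ab}$ in the basis $[ab]$, $a\le b$. After subtracting a trivial solution, we may assume that $g_{14}=g_{25}=h_{14}=0$. We group the equations by the sum of the four indices, and precede each by its multiset.

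| Sum | Equations |
|---|---|
| 7 | 1123: $f_{11}=0$ |
| 8 | 1223: $f_{12}=0$; 1133: $g_{11}=0$ |
| 9 | 1134: $f_{13}=2h_{11}$; 1233: $f_{13}=2g_{12}$; 1125: $g_{12}=2h_{11}$; 1224: $g_{12}=2f_{22}$ |
| 10 | 1144: $f_{14}=0$; 1135: $g_{13}=0$; 1234: $f_{14}+f_{23}=g_{13}=h_{12}$; 2233: $f_{23}=2g_{22}$ |
| 11 | 1145: $f_{15}+g_{14}=0$; 1244: $f_{24}+g_{14}=0$; 1235: $f_{15}+g_{23}=h_{13}=0$; 1334: $2(f_{33}+g_{14})=h_{13}$; 2234: $f_{24}+g_{23}=2h_{22}$ |
| 12 | 1155: $g_{15}=0$; 2244: $g_{24}=0$; 1335: $g_{15}+g_{33}=0$; 1245: $f_{25}+h_{14}=0$; 1344: $f_{34}+h_{14}=0$; 2235: $f_{25}+h_{23}=0$ |

Each row forces all its unknowns to vanish. The reflection $a\mapsto6-a$ exchanges $T_1$ with $T_3$ and $g_{14}$ with $g_{25}$, so it takes care of the sums $13,\dots,17$. This accounts for all $45$ unknowns, and the triple is nondegenerate.

Let $d>5$, and take a triple whose restriction to a five-dimensional subspace $W_0$ is nondegenerate. Let $G$ solve (4.1). On each five-dimensional subspace $W$ near $W_0$, we have $G=t_WT$ for a skew-symmetric matrix $t_W$.

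A form that vanishes on a hyperplane has rank at most $2$. So part (a) gives $t_W=t_{W'}$ whenever $\dim(W\cap W')=4$. Changing basis vectors one at a time shows that $t_W$ is a constant $t$ near $W_0$. These subspaces cover an open subset of $\mathbb R^d$, and hence $G=tT$.

**Part (c).** We follow Moore's argument for flat bilinear forms [12]; sharper criteria of this type are given in [7]. Let $G$ solve (4.1). Equip $\mathbb R^3\times\mathbb R^3$ with the nondegenerate product
$$\langle(s,t),(s',t')\rangle=s\cdot t'+s'\cdot t,$$
and put $B(\xi,\zeta)=(T(\xi,\zeta),G(\xi,\zeta))$. Sectional curvatures determine a curvature tensor, so (4.1) implies that $\langle B(\cdot,\cdot),B(\cdot,\cdot)\rangle$ is symmetric in its four arguments.

Choose $\xi$ such that $B(\xi,\cdot)$ has maximal rank. Let $W$ be its image and $Z$ its kernel, which has codimension at most $6$. Take $\nu\in Z$ and any $\zeta$. Then $B(\zeta,\nu)\in W$, since otherwise $B(\xi+t\zeta,\cdot)$ would have larger rank for small $t\ne0$. The fourfold symmetry also gives $B(\zeta,\nu)\in W^\perp$.

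If $\dim(W\cap W^\perp)\le2$, some $\lambda\ne0$ annihilates the first components of all vectors in $W\cap W^\perp$. Then $Z$ lies in the kernel of $\sum\lambda_iT_i$, contrary to the rank hypothesis. Therefore $W=W^\perp$.

Thus $\langle B(\xi,\xi),B(\xi,\xi)\rangle=0$ on an open set of vectors $\xi$, and the symmetric four-linear form vanishes. The values of $B$ therefore span an isotropic subspace. This subspace projects onto the first factor, because the $T_i$ are independent. So it is the graph of a skew-symmetric matrix. □

### A.4. Proof of Theorem 4.4

Necessity is Lemma 2.4(b). Suppose that $x$ is symmetric, and use the normal form. The triples of linear combinations of the $S_i$ that are nondegenerate at the origin form a nonempty Zariski open set. After a generic linear change of $z$, we may therefore assume that $S_i,S_k,S_r$ is nondegenerate for *all* distinct $i,k,r$. This remains true near the origin.

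**Step 1: the functions $\tau_i$.** By Theorem 3.2 and nondegeneracy, for each triple of distinct indices there are numbers $\tau_i,\tau_k,\tau_r$ such that

$$F_{ik}=\tau_iS_k-\tau_kS_i, \tag{A.3}$$

together with the two cyclic permutations of this equation. Since $S_i$ and $S_k$ are independent, the pair $(i,k)$ already determines $\tau_i$. Any two pairs containing $i$ lie in a common triple, so they give the same value. Thus (A.3) holds for all $i,k$, with unique functions $\tau_i$. These are smooth, and analytic if $x$ is.

**Step 2: a 1-form.** The fields $D_{ij}$ and $\partial_i$ form a frame. Define

$$\sigma(D_{ij})=\partial_iu_j,\qquad\sigma(\partial_i)=\tau_i,\qquad\Omega=d\sigma .$$

From $[\partial_k,D_{ij}]=(\partial_ku_j)\,\partial_i$ we get

$$D_{ij}\partial_ku_l=\partial_kS_i^{jl}-(\partial_ku_j)(\partial_iu_l).$$

Together with (2.3) and (A.3), this gives

$$\Omega(D_{ij},D_{kl})=\big(-F_{ik}+\tau_iS_k-\tau_kS_i\big)^{jl}=0. \tag{A.4}$$

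**Step 3: the form is closed.** Fix $i\ne k$, and define $v,w\in\mathbb R^d$ by

$$v_j=\Omega(\partial_k,D_{ij}),\qquad w_j=\Omega(\partial_i,D_{ij}).$$

Evaluate $d\Omega=0$ on $D_{ij},D_{il},D_{kh}$, where $1\le j,l,h\le d$. By (A.4), only the bracket terms remain. Moreover, $[D_{ij},D_{il}]=0$. Using (2.3), we obtain

$$v_jS_i^{lh}-v_lS_i^{jh}=w_jS_k^{lh}-w_lS_k^{jh}.$$

Equivalently, $v\wedge S_i\xi=w\wedge S_k\xi$ for all $\xi\in\mathbb R^d$.

If $v$ and $w$ are independent, taking the wedge product with $w$ shows that $S_i$ has rank at most $2$. If $(v,w)=(sv_0,tv_0)$ with $v_0\ne0$ and $(s,t)\ne(0,0)$, then $sS_i-tS_k$ has rank at most $1$. Proposition 4.2(a) excludes both cases. Hence $v=w=0$.

It follows that every $D_{ij}$ lies in the kernel of $\Omega$. Since $\Omega$ is closed, their brackets also lie in the kernel. By (2.3) and the independence of $S_i,S_k$, these brackets span all the $\partial_i$. Thus $\Omega=0$.

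**Step 4: conclusion.** Write $\sigma=-d\log M$ locally. Then $M$ satisfies (2.5), so it is a common integrating factor by Lemma 2.4(c). It is analytic if $x$ is. The ratio of two such factors is annihilated by the $D_{ij}$ and by their brackets, so it is constant. □

### A.5. Proof of Theorem 5.1

**Part (a).** Use the normal form, so that $u(0,0)=0$. Put $y_0=1$, $\nabla_{i0}=\partial_i$, and $\nabla_{ij}=-\partial/\partial p_{ij}$ for $j\ge1$. System (2.6) becomes

$$\nabla_{ij}N_l=\nabla_{il}N_j,\qquad 0\le j,l\le d .$$

Consider the derivative

$$\nabla_{i_1j_1}\cdots\nabla_{i_qj_q}N_{j_0}(0,0). \tag{A.5}$$

It is unchanged when $j_0$ is exchanged with any $j_s$. So it is symmetric in $j_0,\dots,j_q$, and hence also in $i_1,\dots,i_q$. It therefore depends only on the monomials

$$z^\gamma=z_{i_1}\cdots z_{i_q},\qquad y^\nu=y_{j_0}\cdots y_{j_q}.$$

Denote it by $n_{\gamma\nu}$. Here $|\gamma|=q$, and every $\nu\in\mathbb N^d$ with $|\nu|\le q+1$ occurs. By analyticity, $|n_{\gamma\nu}|\le K^{q+1}q!$ for some constant $K$.

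Choose an even smooth function $\chi\ge0$ on $\mathbb R^d$, with $\chi(0)>0$, supported in a small cube inside $(-1,1)^d$. Let $\pi_\gamma$ be the unique polynomial of degree at most $q+1$ such that

$$\int y^\nu\pi_\gamma(y)\chi(y)\,dy=n_{\gamma\nu}\qquad\text{for }|\nu|\le q+1. \tag{A.6}$$

Write $\|\pi\|_1$ for the sum of the absolute values of the coefficients of a polynomial $\pi$. There is a constant $K_1$ such that

$$\|\pi\|_1^2\le K_1^{q+1}\int\pi^2\chi\qquad\text{whenever }\deg\pi\le q+1 .$$

To see this, expand $\pi$ in products of Legendre polynomials on a cube where $\chi$ is bounded below. The coefficients of these polynomials grow at most exponentially with the degree.

On the other hand, (A.6) gives $\int\pi_\gamma^2\chi\le\|\pi_\gamma\|_1K^{q+1}q!$. Hence $\|\pi_\gamma\|_1\le(KK_1)^{q+1}q!$. The series

$$R(y,z)=\sum_\gamma\pi_\gamma(y)\frac{z^\gamma}{\gamma!}$$

therefore converges uniformly for $y$ in the complex unit polydisc and $z$ in a complex neighbourhood of $0$.

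Since $\chi$ is even and $N_j(0,0)=0$ for $j\ge1$, the polynomial $\pi_0$ is the positive constant $M(0,0)/\int\chi$. Thus $R(y,z)>0$ for $y\in\operatorname{supp}\chi$ and small real $z$. Choose a smooth cutoff $\chi_1(z)\ge0$ with sufficiently small support, equal to $1$ near $0$, and set

$$\rho(y,z)=\chi(y)\chi_1(z)R(y,z)\ge0 .$$

For small $(P,c)$, the cutoff $\chi_1$ does not affect the integrals

$$\tilde N_j(P,c)=\int y_j\,\rho(y,c-Py)\,dy,\qquad 0\le j\le d,$$

so these are analytic. Under the integral sign, $\nabla_{ij}$ acts as $y_j\,\partial/\partial z_i$. The derivative (A.5) of $\tilde N_{j_0}$ is therefore $\int y^\nu\pi_\gamma\chi=n_{\gamma\nu}$. Hence $\tilde N_j=N_j$ near the origin, and the mean of $y$ on the budget set is $u$. Dividing $\rho$ by its integral gives the required density.

**Part (b).** System (2.6) is homogeneous of first order with constant coefficients. So the Taylor polynomials of degree $q$ of $N_0,\dots,N_d$ also solve it. Apply the construction of part (a) to these polynomials. The resulting mean demand agrees with $u$ to order $q$ at the origin. □
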